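# A Short Proof of the Rényi Privacy Bounds for the Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) privately finds the first query in a stream that exceeds a threshold. Zhu and Wang [2020] proved three bounds on its Rényi differential privacy for arbitrary additive noise. We derive all three, with the same constants, from one change of measure. Shifting two noise variables turns a run on one dataset into a run on its neighbor, and the density of the shifted noise is at most a product of two likelihood ratios. Each bound is then a short moment estimate. The proof never computes the output distribution.

## 1 Introduction

The Sparse Vector Technique [Dwork et al., 2009] compares noisy query answers with a noisy threshold and reports only the outcomes of the comparisons. With Laplace noise, its privacy cost does not grow with the number of negative answers. Private multiplicative weights [Hardt and Rothblum, 2010] and many later algorithms rely on this fact.

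Zhu and Wang [2020, Theorem 8] extended the analysis to any additive noise, Gaussian noise in particular, using Rényi differential privacy (RDP). Their proof writes each output probability as an integral of a product and changes variables. It then applies joint convexity, introduces fictitious queries, and cancels the factors that come from negative answers. At that point it branches. One bound uses a two-point comparison adapted from work of Bun and Steinke. The other two use the indistinguishability property of RDP and a tail-sum formula.

The later work we know of either quotes this theorem [Lebensold et al., 2024] or follows the same route for a two-threshold variant [Michel et al., 2025]. By contrast, the usual argument for pure differential privacy just shifts two noise variables. This suggests two questions:

1. Does the same shift prove the RDP bounds, with no formula for the output distribution?
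2. Can all three bounds be read from a single inequality?

The answer to both is yes. We regard the shifted noise as one random vector and show that its density satisfies

$$W\le R\,V_K .$$

Here $R$ is the likelihood ratio for shifting the threshold noise, and $V_K$ is the likelihood ratio for shifting the query noise at the stopping time $K$. By post-processing, it only remains to bound $\mathbb E[W^\alpha]$.

**A remark on novelty.** The bounds are due to Zhu and Wang, and so is the final use of Hölder's inequality. The shift comes from the pure-DP analysis of SVT [Dwork and Roth, 2014; Lyu et al., 2017]. It has been formalized as a coupling [Barthe et al., 2016] and as a *randomness alignment* [Zhang and Kifer, 2017]. Ding et al. [2019] piece such output-dependent shifts together into one map, as we do, and bound its worst-case cost to get pure DP. Bounding a stopped term by a stopped sum and applying the identity of Wald [1944] is a standard device. Our contribution is to bound the *Rényi divergence of the aligned noise itself*. This removes the integral formulas, the fictitious queries, the cancellation, the two-point comparison and the indistinguishability property.

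**Symbols and notations.** $D$ and $D'$ are distinct neighboring datasets. A divergence between random variables means the divergence between their laws. Inequalities between densities hold almost surely.

## 2 Preliminary

### 2.1 Rényi differential privacy

**Definition 1** (RDP [Mironov, 2017]). For probability measures $P\ll Q$ and $1<\alpha<\infty$, let

$$\mathbb D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^\alpha\Big],\qquad \mathbb D_\infty(P\|Q)=\log\operatorname*{ess\,sup}_Q\frac{dP}{dQ}.$$

Both are $+\infty$ if $P\not\ll Q$. A mechanism $\mathcal M$ satisfies $\epsilon(\cdot)$-RDP if $\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon(\alpha)$ for all neighbors $D,D'$ and all $\alpha\in(1,\infty]$. The value $\epsilon(\alpha)=+\infty$ is allowed.

**Definition 2** (Sensitivity and additive noise). A real-valued query $q$ has sensitivity $\Delta$ if $|q(D)-q(D')|\le\Delta$ for all neighbors. A noise-adding mechanism returns $q(D)+Z$, where $Z$ is a fresh sample from a fixed distribution on $\mathbb R$.

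### 2.2 Sparse vector technique

> **Algorithm 1: Generalized SVT** [Zhu and Wang, 2020]
>
> **Input:** a dataset $x$; adaptively chosen queries $q_i$ of sensitivity $\Delta$, with public thresholds $T_i$; noise-adding mechanisms $\mathcal M_\rho,\mathcal M_\nu$; a cut-off $c$; a maximum length $k_{\max}\le\infty$.
>
> 1. Draw $\rho$ from the noise distribution of $\mathcal M_\rho$.
> 2. For $i=1,2,\dots,k_{\max}$, draw $\nu_i$ from the noise distribution of $\mathcal M_\nu$. Answer $\top$ if $q_i(x)+\nu_i\ge T_i+\rho$, and $\bot$ otherwise. Halt after the $c$-th $\top$.

We write $\mathcal M(x)$ for the transcript. The analyst who chooses the queries may be randomized.

## 3 Main results

Throughout, $\mathcal M_\rho$ satisfies $\epsilon_\rho(\cdot)$-RDP for queries of sensitivity $\Delta$, and $\mathcal M_\nu$ satisfies $\epsilon_\nu(\cdot)$-RDP for queries of sensitivity $2\Delta$.

### 3.1 RDP analysis with $c=1$

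**Theorem 3** (Zhu and Wang [2020, Theorem 8]). *Let $c=1$. Let $K$ be one plus the number of $\bot$ answers in a run on $x$, where $x$ is either one of $D,D'$. For all $1<\alpha<\infty$ and $\gamma>1$,*

$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon_\rho(\alpha)+\epsilon_\nu(\alpha)+\frac{\log\sup_z\mathbb E[K\mid\rho=z]}{\alpha-1},\tag{1}$$

$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\frac{\alpha-\frac{\gamma-1}{\gamma}}{\alpha-1}\,\epsilon_\rho\Big(\frac{\gamma\alpha}{\gamma-1}\Big)+\epsilon_\nu(\alpha)+\frac{\log\mathbb E\big[\mathbb E[K\mid\rho]^\gamma\big]}{\gamma(\alpha-1)},\tag{2}$$

$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon_\rho(\alpha)+\epsilon_\nu(\infty).\tag{3}$$

The proof is in Appendix B. We first comment on the statement.

**Remark** (Which stopping time). The original statement does not name the dataset that defines $K$. Its proof uses $D'$, whereas Lebensold et al. [2024] quote it with $D$. Our argument gives both readings at once.

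**Remark** (Generality). The noise need not be symmetric or have a Lebesgue density. Bound (3) needs no side condition, and it holds even if the algorithm runs forever with positive probability.

**Remark** (Where the length enters). Only one query noise is shifted, but its index is random. If the likelihood ratios $V_k$ are bounded, the index is irrelevant, which gives (3). Otherwise we use $V_K^\alpha\le V_1^\alpha+\dots+V_K^\alpha$. This costs a factor $\mathbb E[K\mid\rho]$ and gives (1) and (2).

### 3.2 Generalized SVT with $c>1$

The same argument, with one shift for each $\top$, recovers the companion bound for larger cut-offs. Its proof is in Appendix C.

**Theorem 4** (Zhu and Wang [2020, Theorem 11, in the sharper form of their Theorem 21]). *For $c\ge1$, $k_{\max}<\infty$ and $1<\alpha<\infty$,*

$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon_\rho(\alpha)+c\,\epsilon_\nu(\alpha)+\frac{\log\sum_{j=0}^{c}\binom{k_{\max}}{j}}{\alpha-1}.$$

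## 4 Conclusion

The pure and Rényi analyses of SVT rest on the same shift of the noise. The pure analysis bounds the supremum of the resulting density, and the Rényi analysis bounds its $\alpha$-th moment. The dependence on the length of the run comes from Wald's identity.

## A A property of Rényi divergence

Post-processing is the only property of Rényi divergence that we use [van Erven and Harremoës, 2014].

**Lemma 5** (Post-processing). *If the law of $\omega^*$ has density $W$ with respect to the law of $\omega$, then for every measurable $f$ and $1<\alpha<\infty$,*

$$e^{(\alpha-1)\mathbb D_\alpha(f(\omega^*)\|f(\omega))}\le\mathbb E[W(\omega)^\alpha].$$

*Proof.* The likelihood ratio of $f(\omega^*)$ to $f(\omega)$ is $\mathbb E[W(\omega)\mid f(\omega)]$. Apply the conditional Jensen inequality. $\square$

## B Proof of Theorem 3: RDP of the generalized SVT for $c=1$

**Setup.** Let $\omega=(U,\rho,\nu_1,\nu_2,\dots)$, where $U$ denotes the analyst's coins. The coordinates are independent. Every answer before the last is $\bot$, so we may regard $q_i$ and $T_i$ as functions of $U$ alone. Put

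$$K_x(\omega)=\min\{i\ge1:\ q_i(x)+\nu_i\ge T_i+\rho\ \text{ or }\ i=k_{\max}+1\},\qquad\min\emptyset=\infty.$$

The transcript $\mathcal M(x)$ is a fixed function of $(U,K_x)$, and the $K$ of the theorem is $K_x$.

Apply the two RDP assumptions to the queries that equal $\Delta$, respectively $2\Delta$, at $D$ and vanish elsewhere. For every order $\beta\in(1,\infty]$, this gives

$$\mathbb D_\beta(\rho+\Delta\,\|\,\rho)\le\epsilon_\rho(\beta),\qquad \mathbb D_\beta(\nu_k+2\Delta\,\|\,\nu_k)\le\epsilon_\nu(\beta).$$

We may assume that the right side of the bound being proved is finite, so both likelihood ratios exist. Let $R$ be the first, evaluated at $\rho$, and let $V_k$ be the second, evaluated at $\nu_k$. Set $V_\infty=1$. By Definition 1, for $1<\beta<\infty$ and all $k$,

$$\mathbb E[R^\beta]\le e^{(\beta-1)\epsilon_\rho(\beta)},\qquad\mathbb E[V_k^\alpha]\le e^{(\alpha-1)\epsilon_\nu(\alpha)},\qquad V_k\le e^{\epsilon_\nu(\infty)}.\tag{4}$$

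**The shift.** Let $S_k$ add $\Delta$ to $\rho$ and $2\Delta$ to $\nu_k$, and let $S_\infty$ only add $\Delta$ to $\rho$. By independence, for each fixed $k$ the law of $S_k\omega$ has density $RV_k$ with respect to the law of $\omega$. We shift at the index where the run on $D$ stops:

$$\omega^*=S_{K_D(\omega)}\,\omega .$$

**Lemma 6.** *For each $x\in\{D,D'\}$, we have $K_x(\omega^*)=K_D(\omega)$. Moreover, the law of $\omega^*$ has a density $W$ with respect to the law of $\omega$, and*

$$W\le R\,V_{K_x}.$$

*Proof.* Let $k=K_D(\omega)$. Each round $i<k$ still answers $\bot$ on $(x,\omega^*)$, because

$$q_i(x)+\nu_i\le q_i(D)+\nu_i+\Delta<T_i+(\rho+\Delta).\tag{5}$$

If the run on $(D,\omega)$ has no $\top$, this already proves the first assertion. Otherwise round $k$ still answers $\top$, because

$$q_k(x)+(\nu_k+2\Delta)\ge q_k(D)+\nu_k+\Delta\ge T_k+(\rho+\Delta).\tag{6}$$

Thus $K_D(\omega)=k$ implies $K_x(S_k\omega)=k$. For any measurable set $B$, summing over $k\in\{1,2,\dots\}\cup\{\infty\}$ gives

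$$\Pr[\omega^*\in B]\le\sum_k\Pr\big[S_k\omega\in B\cap\{K_x=k\}\big]=\sum_k\mathbb E\big[RV_k\mathbf 1_{B\cap\{K_x=k\}}\big]=\mathbb E\big[RV_{K_x}\mathbf 1_B\big].\tag{7}$$

Hence $W$ exists and is at most $RV_{K_x}$. $\square$

By the first assertion, the map "run the algorithm on $D'$" sends $\omega^*$ to $\mathcal M(D)$. The same map sends $\omega$ to $\mathcal M(D')$. So Lemma 5 gives

$$\mathbb D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\frac{\log\mathbb E[W^\alpha]}{\alpha-1}.\tag{8}$$

**Claim (3).** The threshold noise in $\omega^*$ is always $\rho+\Delta$. Therefore $\mathbb E[Wg(\rho)]=\mathbb E[g(\rho+\Delta)]=\mathbb E[Rg(\rho)]$ for every measurable $g\ge0$. Since $W\le e^{\epsilon_\nu(\infty)}R$ and $R$ is a function of $\rho$,

$$\mathbb E[W^\alpha]\le e^{(\alpha-1)\epsilon_\nu(\infty)}\,\mathbb E[WR^{\alpha-1}]=e^{(\alpha-1)\epsilon_\nu(\infty)}\,\mathbb E[R^\alpha].$$

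Together with (4) and (8), this proves (3).

**Claims (1) and (2).** Here $K<\infty$ almost surely, because the right side is finite. The event $\{K\ge k\}$ depends only on $U,\rho,\nu_1,\dots,\nu_{k-1}$, so $V_k$ is independent of $R^\alpha\mathbf 1_{K\ge k}$. As in Wald's identity,

$$\mathbb E[W^\alpha]\le\mathbb E[R^\alpha V_K^\alpha]\le\sum_{k=1}^\infty\mathbb E\big[R^\alpha\mathbf 1_{K\ge k}V_k^\alpha\big]\le e^{(\alpha-1)\epsilon_\nu(\alpha)}\,\mathbb E[R^\alpha K].\tag{9}$$

Write $m(z)=\mathbb E[K\mid\rho=z]$, so that $\mathbb E[R^\alpha K]=\mathbb E[R^\alpha m(\rho)]$. By (4), this is at most $e^{(\alpha-1)\epsilon_\rho(\alpha)}\sup_z m(z)$. Substituting into (9) and (8) proves (1).

For (2), let $\gamma^*=\gamma/(\gamma-1)$. Hölder's inequality and (4) give

$$\mathbb E[R^\alpha m(\rho)]\le\mathbb E[R^{\gamma^*\alpha}]^{1/\gamma^*}\,\mathbb E[m(\rho)^\gamma]^{1/\gamma}\le e^{(\alpha-1/\gamma^*)\,\epsilon_\rho(\gamma^*\alpha)}\,\mathbb E[m(\rho)^\gamma]^{1/\gamma}.$$

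Substituting this instead proves (2). $\blacksquare$

## C Proof of Theorem 4: RDP of the generalized SVT for $c>1$

Assume that the right side is finite, and keep $\omega$, $R$ and $V_i$ from Appendix B. Let $I_x(\omega)\subseteq\{1,\dots,k_{\max}\}$ be the set of rounds answered $\top$ on dataset $x$. It has at most $c$ elements, and together with $U$ it determines the transcript.

For a fixed set $I$, let $S_I$ add $\Delta$ to $\rho$ and $2\Delta$ to each $\nu_i$ with $i\in I$. The law of $S_I\omega$ has density $R\prod_{i\in I}V_i$. Put $\omega^*=S_{I_D(\omega)}\omega$.

The runs on $(D,\omega)$ and $(D',\omega^*)$ agree, by induction on the round. Indeed, if the earlier answers agree, the analyst supplies the same query and threshold. Then (5) preserves a $\bot$ and (6) preserves a $\top$.

Summing over sets $I$ in place of indices $k$ in (7) shows that $\omega^*$ has a density $W\le R\prod_{i\in I_{D'}}V_i$, and (8) follows as before. By independence and (4),

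$$\mathbb E[W^\alpha]\le\sum_{|I|\le c}\mathbb E\Big[R^\alpha\prod_{i\in I}V_i^\alpha\Big]\le e^{(\alpha-1)(\epsilon_\rho(\alpha)+c\,\epsilon_\nu(\alpha))}\sum_{j=0}^c\binom{k_{\max}}{j}.$$

Substituting into (8) proves the theorem. $\blacksquare$
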